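# Trading Dummy Randomness for Quantum Memory in the Quantum Broadcast Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidential message sent over a two-receiver quantum broadcast channel is usually hidden from the third party by a dummy message or by a non-secret private message. Entangling the channel inputs can serve the same purpose, but it requires quantum memory. We ask how these two resources trade against each other. The sender has unlimited classical computation and prepares pure codewords, one symbol at a time, with a quantum memory of dimension $K$. At every confidential rate below the quantum capacity to the primary receiver, the required randomness rate decays at least as a power of $K$. If the channel to the third party is injective and the confidential rate is positive, it decays no faster than a power.

We then consider degradable channels whose whole environment goes to the third party and whose coherent information has a positive maximum at a unique input. Suppose that, for this input, the sandwiched conditional Rényi entropy of the reference given the third party vanishes at an order $1+s^*\le 2$. We prove that the least randomness rate needed to reach the secrecy capacity is $K^{-2s^*}$, up to factors polynomial in $\log K$. This covers $d$-dimensional erasure channels with erasure probability in $[\frac1{d+1},\frac12)$ and amplitude damping channels with damping probability in $[1-\frac1{\sqrt2},\frac12)$. The achievability rests on a one-shot covering lemma for matrix product states at non-integer Rényi orders.

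## I. Introduction

In the wiretap channel of Wyner [1], a sender protects a message by assigning many codewords to it and choosing among them at random. Csiszár and Körner [2] extended the model to general broadcast channels carrying a common message as well. Both works treat the sender's randomness as free. Bloch and Kliewer [3] put a price on it. Watanabe and Oohama [4] then found the full classical trade-off, in which a private message with no secrecy requirement can stand in for part of the dummy randomness.

The quantum wiretap coding theorem is due to Cai, Winter and Yeung [5] and to Devetak [6], and Hayashi [7] analysed its use of randomness. Salek, Hsieh and Fonollosa [8] brought the four messages of [4] to the quantum broadcast channel. In their scheme the messages select a classical letter $X$, and a *modulator* turns it into a channel input. Without auxiliary variables, the private and dummy rates have to satisfy $R_1+R_d\ge I(X;C)$, where $C$ is the third party's output.

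The modulator deserves a closer look. If it may prepare mixed states, as in [8], it is an uncounted source of randomness, so we require its outputs to be pure. Even then, the regularization in [8, Theorem 3] lets it entangle arbitrarily many channel inputs. Such a modulator can replace a random choice of codeword by a superposition, as in Devetak's construction of quantum codes [6]. The basis states of a quantum code carry confidential messages with no dummy message at all. Randomness is thus saved by spending a quantum resource that the rate region does not record. This suggests the following question.

*How much randomness is needed when the modulator has a quantum memory of a given size?*

The unrestricted end of this problem is well understood. Entanglement of assistance [9] and state merging [10] provide pure-state ensembles that reveal almost nothing to the third party. Atif, Pradhan and Winter [11] determined the input rank needed to approximate a channel output. Error exponents in the block length were obtained for privacy amplification by Li, Yao and Hayashi [12]. Berta, Cheng and Yao [14] obtained them for decoupling and state merging, using a trace inequality of Cheng et al. [13]. These constructions act on a whole block at once and do not constrain the memory.

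A modulator with bounded memory produces matrix product states [15], whose entanglement need not stop at the end of a block. The difference resembles that between block codes and convolutional codes, whose exponents in the constraint length were studied by Viterbi [16]. We are not aware of earlier work on the trade-off between this memory and dummy randomness.

In this work we study the least value $\Gamma_K(R_s)$ of $R_1+R_d$ that supports the confidential rate $R_s$ with a memory of dimension $K$. The block length and all classical processing are unrestricted, and the error and the leakage must vanish.

Our main result concerns a degradable channel whose environment is $C$ and whose coherent information has a unique maximizer, with value $Q>0$. Let $R$ purify that input. If $\widetilde H_{1+s^*}(R|C)=0$ for some $s^*\in(0,1]$, then
$$-\log\Gamma_K(Q)=2s^*\log K+O(\log\log K).$$
Each additional qubit of memory therefore divides the required randomness by $4^{s^*}$, asymptotically on average. The lower bound on $\Gamma_K(Q)$ holds for every finite $s^*$. We also prove power-law bounds for general channels, the lower one when the channel to $C$ is injective. We do not determine the exponent when $s^*>1$, or at rates below capacity.

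The achievability extends the Ising-model calculation for random tensor networks [17] from integer Rényi orders to an inequality at every order in $(1,2]$. It uses operator concavity in the manner of [7], [13], [14]. The converse combines a rigidity property of capacity-achieving codes with a one-shot bound akin to the state-merging converse of [18], and with a pinching argument as in [12].

Section II collects definitions and lemmas, and Section III states the task and the main bounds. Sections IV and V prove achievability and the converses. Section VI derives the exponent and works out examples, and Section VII concludes. The appendix contains the remaining proofs of lemmas.

## II. Miscellaneous Definitions

All systems are finite dimensional and logarithms are binary. Superscripts on states indicate systems. We write $A^j=A_1\cdots A_j$, and $A_T$ for the systems indexed by a set $T$.

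A broadcast channel $\mathcal N$ is given by an isometry from $A$ to $BCF$, with $d=\dim A$. Alice controls $A$, Bob receives $B$, Charlie receives $C$, and $F$ is inaccessible. The marginal channels are $\mathcal N_B$ and $\mathcal N_C$. The coherent information of an input $\rho$ is
$$I_c(\rho)=S(B)-S(CF).$$
Its regularized maximum is the quantum capacity of $\mathcal N_B$ [6].

We use standard entropy inequalities [19], [20]. Among them are
$$\tfrac12\|\rho-\sigma\|_1\le\sqrt{D(\rho\|\sigma)},\qquad \|\sqrt\rho\sqrt\sigma\|_1^2\ge2^{-D(\rho\|\sigma)},\tag{1}$$
and, for states of an $N$-dimensional system,
$$|S(\rho)-S(\sigma)|\le\tfrac12\|\rho-\sigma\|_1\log N+1.\tag{2}$$
The Alicki–Fannes inequality says that $S(A|Y)$ is uniformly continuous in trace distance, with a modulus independent of $\dim Y$. The operator Jensen inequality [21] gives
$$\sum_gG_g^\dagger H_g^sG_g\le\Big(\sum_gG_g^\dagger H_gG_g\Big)^s\tag{3}$$
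whenever $H_g\ge0$, $\sum_gG_g^\dagger G_g=\mathbb 1$ and $0<s\le1$.

**Definition 1 (Sequential states).** A pure state $\phi$ of $A^n$ is *$K$-sequential* if
$$|\phi\rangle|0\rangle^W=V_n\cdots V_1|0\rangle^W$$
for a memory $W$ of dimension $K$ and isometries $V_i:W\to A_iW$.

**Lemma 1 ([15]).** A pure state is $K$-sequential if and only if its Schmidt rank across every cut $A_1\cdots A_i\,|\,A_{i+1}\cdots A_n$ is at most $K$.

Hence tensor products of $K$-sequential states are $K$-sequential. Also, the marginal of such a state on an interval has rank at most $K^2$, because the parts to its left and to its right each have rank at most $K$.

**Definition 2 (Critical order).** Given an input $\rho^A$ with purification $\psi^{RA}$, let $\omega^{RBCF}$ be the output state. For $s\ge0$ put
$$\Omega_s=(\omega^C)^{-\frac{s}{2(1+s)}}\,\omega^{RC}\,(\omega^C)^{-\frac{s}{2(1+s)}},\qquad \lambda(s)=\operatorname{Tr}\Omega_s^{1+s},\qquad\Lambda(s)=\log\lambda(s),$$
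with inverses taken on the support. In terms of the sandwiched Rényi divergence,
$$\Lambda(s)=s\widetilde D_{1+s}(\omega^{RC}\|\mathbb 1^R\otimes\omega^C)=-s\widetilde H_{1+s}(R|C)_\omega .$$
When $S(R|C)_\omega>0$, define
$$s^*=\sup\{s>0:\lambda(s)<1\}\in(0,\infty].$$

The function $\Lambda$ is convex with $\Lambda(0)=0$, and $\Lambda(s)/s$ increases from $-S(R|C)$ to $D_{\max}(\omega^{RC}\|\mathbb 1\otimes\omega^C)$ [20]. It is smooth, because $\Omega_s$ is a smooth family of constant rank.

It follows that $s^*$ is finite exactly when $\omega^{RC}\not\le\mathbb 1\otimes\omega^C$. In that case $s^*$ is the only positive zero of $\Lambda$, and $\Lambda'(s^*)>0$. Moreover, $s^*\le1$ if and only if $\lambda(1)\ge1$. Since $S(R|C)\ge S(R|CF)=I_c(\rho)$, the number $s^*$ is defined whenever $I_c(\rho)>0$.

**Lemma 2 (Wiretap coding [5]–[7]).** Fix a finite input ensemble $\{p(x),\phi_x\}$ and rates with
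$$\bar R>I(X;C),\qquad R_s+\bar R<I(X;B).$$
There are codebooks of tensor products of the $\phi_x$, indexed by pairs $(m_s,l)$ of rates $(R_s,\bar R)$, with the following properties. Bob decodes the pair with vanishing average error. For uniform $l$, the trace distance between Charlie's state given $m_s$ and a fixed state vanishes on average over $m_s$.

For $T\subseteq\{1,\dots,\ell\}$, let $\partial T$ be the number of $i<\ell$ such that exactly one of $i$ and $i+1$ lies in $T$. The next lemma is our main tool for achievability.

**Lemma 3 (Sequential covering lemma).** For every $\rho$, $K$ and $\ell$, there is a finite ensemble of $K$-sequential states with average $\rho^{\otimes\ell}$ that has the following property. For all channels $\mathcal N_i:A_i\to C_i$ and all $s\in(0,1]$,
$$I(X;C^\ell)\le\frac1s\log\sum_{T\subseteq\{1,\dots,\ell\}}K^{-s\,\partial T}\prod_{i\in T}\lambda_i(s).\tag{4}$$
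Here $X$ labels the ensemble, and $\lambda_i$ is the function of Definition 2 for $\rho$ and $\mathcal N_i$.

It is proved in Section IV from the following estimate. The terms on the right of (5) and (6) carry no extra constants or pinching factors, which is what allows us to iterate them at every channel use.

**Lemma 4.** Let $Z\ge0$ act on $W'C$, and let $\bar Z=\operatorname{Tr}_{W'}Z$. Let $\dim W=K$, and let $G:W'\to W$ have independent entries, each uniform on $K^{-1/2}\{1,\mathrm i,-1,-\mathrm i\}$. For $0<s\le1$,
$$\mathbb E\operatorname{Tr}(GZG^\dagger)^{1+s}\le\operatorname{Tr}Z^{1+s}+K^{-s}\operatorname{Tr}\bar Z^{1+s},\tag{5}$$
$$\mathbb E\operatorname{Tr}(\operatorname{Tr}_WGZG^\dagger)^{1+s}\le\operatorname{Tr}\bar Z^{1+s}+K^{-s}\operatorname{Tr}Z^{1+s}.\tag{6}$$

The converse uses two further lemmas. For a projector $\Pi$ on $k$ copies of $RC$, write
$$\alpha(\Pi)=\operatorname{Tr}\Pi\,(\omega^{RC})^{\otimes k},\qquad\beta(\Pi)=\operatorname{Tr}\Pi\,(\mathbb 1^R\otimes\omega^C)^{\otimes k}.$$

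**Lemma 5 (Low-rank ensembles).** Let an ensemble of inputs of rank at most $r$ have average $\rho$. Then every projector $\Pi$ on $RC$ satisfies
$$\sqrt{I(X;C)}\ge\sqrt{\alpha(\Pi)}-\sqrt{r\,\beta(\Pi)}.$$

**Lemma 6.** (a) For each $s>0$ there is $a>0$ with the following property. For all large $k$, there are a projector $\Pi_k$ on $k$ copies and a number $t_k$ such that
$$|t_k-k\Lambda'(s)|\le k^{2/3},\qquad\alpha(\Pi_k)\ge2^{t_k}\beta(\Pi_k),\qquad\alpha(\Pi_k)\ge k^{-a}\lambda(s)^k2^{-st_k}.$$

(b) Suppose that $S(R|C)>0$ and $s^*<\infty$. There are $b,c>0$ such that, for every $t\ge1$, some projector $\Pi$ on at most $ct$ copies satisfies
$$\alpha(\Pi)\ge2^t\beta(\Pi),\qquad\alpha(\Pi)\ge c^{-1}t^{-b}\,2^{-s^*t}.$$

Lemmas 4–6 are proved in the appendix.

## III. Information-Processing Task, Code Definition and Main Results

As in [8], Alice holds a common message $M_0$, a private message $M_1$, a confidential message $M_s$ and a dummy message $M_d$. They are independent and uniform.

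**Definition 3.** An *$(n,\varepsilon)$ code with memory $K$* consists of:

- a $K$-sequential state of $A^n$ for each $(m_0,m_1,m_s,m_d)$;
- a measurement on $B^n$ that estimates $(M_0,M_1,M_s)$;
- a measurement on $C^n$ that estimates $M_0$.

The probability that an estimate is wrong must be at most $\varepsilon$. For every $m_0$ there must be a state $\sigma_{m_0}$ with
$$\frac1{|M_s|}\sum_{m_s}\frac12\big\|\tau^{C^n}_{m_0,m_s}-\sigma_{m_0}\big\|_1\le\varepsilon,$$
where $\tau^{C^n}_{m_0,m_s}$ is Charlie's state averaged over $M_1$ and $M_d$.

Each isometry $V_i$ of the modulator may depend on all four messages in an arbitrary way. Only the quantum information carried from one channel use to the next is limited. The case $K=1$ is that of product codewords.

Let $\mathcal R_K$ be the set of limits of the rates $(R_0,R_1,R_s,R_d)$, in bits per channel use, along sequences of such codes with $n\to\infty$ and $\varepsilon\to0$. This set is closed. The *randomness cost* of the confidential rate $R_s$ is
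$$\Gamma_K(R_s)=\inf\{R_1+R_d:(R_0,R_1,R_s,R_d)\in\mathcal R_K\},$$
with $\inf\emptyset=\infty$.

**Theorem 1 (Achievability).** Consider any broadcast channel and any input $\rho$ with $I_c(\rho)>0$. Let $s\in(0,1]$ satisfy $\lambda(s)<1$. Then, for all $K\ge1$ and $0\le R_s\le I_c(\rho)$,
$$\Gamma_K(R_s)\le\frac1s\log\Big(1+\frac{\lambda(s)}{1-\lambda(s)}K^{-2s}\Big).$$

**Definition 4.** A broadcast channel is *regular degradable* if:

- $F$ is trivial;
- $\mathcal N_C=\mathcal D\circ\mathcal N_B$ for some channel $\mathcal D$;
- $Q=\max_\rho I_c(\rho)$ is positive and is attained at exactly one state $\rho$.

For such a channel, $\omega$, $\lambda$ and $s^*$ always refer to this maximizer.

The secrecy capacity of such a channel is $Q$ [22], [23]. Uniqueness of the maximizer is automatic for qubit inputs (Corollary 2).

**Theorem 2 (Converse at capacity).** For a regular degradable channel with $s^*<\infty$, there are constants $b,c>0$ such that, for all $K\ge1$,
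$$\Gamma_K(Q)\ge c\,K^{-2s^*}(\log 2K)^{-b}.$$

**Theorem 3 (Converse at every positive rate).** Consider any broadcast channel for which $\mathcal N_C$ is injective as a linear map. For every $R_s>0$ there is $c<\infty$ such that $\Gamma_K(R_s)\ge(2K)^{-c}$ for all $K\ge1$.

## IV. Achievability

We first construct the ensemble of Lemma 3, and then use it as the alphabet of a wiretap code. The ensemble comes from measuring the reference systems one after another while retaining only a $K$-dimensional register. This measurement is just a way of defining the states. Alice prepares them deterministically, by Lemma 1.

**Codebook generation.** Let $W_0,\dots,W_\ell$ have dimensions $K_0=K_\ell=1$ and $K_i=K$ otherwise. Draw independent matrices $G_i:W_{i-1}R_i\to W_i$ as in Lemma 4, with $K_i$ in place of $K$. Let $\pi$ be the law of $x=(G_1,\dots,G_\ell)$, and define the vector
$$|g_x\rangle=G_\ell\cdots G_1|\psi\rangle^{\otimes\ell}$$
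of $A^\ell$. Since $\mathbb E\,G_i^\dagger G_i=\mathbb 1$, we have $\mathbb E|g_x\rangle\langle g_x|=\rho^{\otimes\ell}$. The normalized nonzero vectors $g_x$, with probabilities $p(x)=\pi(x)\langle g_x|g_x\rangle$, therefore form a finite ensemble with average $\rho^{\otimes\ell}$.

For each $i$, the vector $g_x$ arises from a vector of $A^iW_i$ by a linear map from $W_i$ to $A_{i+1}\cdots A_\ell$. Its Schmidt rank across that cut is at most $K$. By Lemma 1, every state of the ensemble is $K$-sequential.

**Analysis of the secrecy.** Let $\Omega_{s,i}$ be the operator of Definition 2 for $\mathcal N_i$, and let $\sigma=\bigotimes_i\mathcal N_i(\rho)$. Define positive operators on $W_iC^i$ by
$$Z_0=1,\qquad Z_i=G_i(Z_{i-1}\otimes\Omega_{s,i})G_i^\dagger .$$
The $G_i$ act on neither the channel inputs nor the outputs. Hence $Z_\ell$ is the output for $|g_x\rangle\langle g_x|$, multiplied on both sides by $\sigma^{-s/(2(1+s))}$. If $\tau^{XC^\ell}$ is the output state of the ensemble, then
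$$I(X;C^\ell)\le D(\tau\|\pi\otimes\sigma)\le\widetilde D_{1+s}(\tau\|\pi\otimes\sigma)=\frac1s\log\mathbb E\operatorname{Tr}Z_\ell^{1+s}.\tag{7}$$

Put
$$a_i=\mathbb E\operatorname{Tr}(\operatorname{Tr}_{W_i}Z_i)^{1+s},\qquad b_i=\mathbb E\operatorname{Tr}Z_i^{1+s},$$
so that $a_0=b_0=1$. We have $\operatorname{Tr}\Omega_{s,i}^{1+s}=\lambda_i(s)$. We also have $\operatorname{Tr}_{R_i}\Omega_{s,i}=\mathcal N_i(\rho)^{1/(1+s)}$, whose $(1+s)$-th power has unit trace. Applying Lemma 4 conditionally on $G_1,\dots,G_{i-1}$ gives
$$a_i\le a_{i-1}+K_i^{-s}\lambda_i(s)\,b_{i-1},\qquad b_i\le K_i^{-s}a_{i-1}+\lambda_i(s)\,b_{i-1}.\tag{8}$$

Give $T\subseteq\{1,\dots,i\}$ the weight $K^{-s\partial T}\prod_{j\in T}\lambda_j(s)$, with $\partial T$ computed in $\{1,\dots,i\}$. Let $y_i^{\rm in}$ and $y_i^{\rm out}$ be the total weights of the sets that do and do not contain $i$. Then $y_1^{\rm out}=1$ and $y_1^{\rm in}=\lambda_1(s)$, and
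$$y_{i+1}^{\rm out}=y_i^{\rm out}+K^{-s}y_i^{\rm in},\qquad y_{i+1}^{\rm in}=\lambda_{i+1}(s)\,(K^{-s}y_i^{\rm out}+y_i^{\rm in}).$$
Induction using (8) shows that
$$a_i\le y_i^{\rm out}+K_i^{-s}y_i^{\rm in},\qquad b_i\le K_i^{-s}y_i^{\rm out}+y_i^{\rm in}.$$
As $K_\ell=1$, we obtain $b_\ell\le y_\ell^{\rm out}+y_\ell^{\rm in}$, which is the sum in (4). Together with (7), this proves Lemma 3. ∎

Now take $\mathcal N_i=\mathcal N_C$ for all $i$, and write $\lambda=\lambda(s)<1$. A set $T$ is a union of maximal intervals, which we call *runs*. If there are $j$ runs, then $\partial T\ge2j-2$. Each position starts either no run or a run of some length $m\ge1$. Therefore
$$\sum_TK^{-s\partial T}\lambda^{|T|}\le K^{2s}\Big(1+K^{-2s}\sum_{m\ge1}\lambda^m\Big)^\ell,$$
and so
$$\frac1\ell I(X;C^\ell)\le\frac{2\log K}\ell+\frac1s\log\Big(1+\frac\lambda{1-\lambda}K^{-2s}\Big).\tag{9}$$

**Encoding and decoding.** The states of the ensemble are pure, so $S(B^\ell|X)=S(C^\ell F^\ell|X)$. Their average is exactly $\rho^{\otimes\ell}$. Hence
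$$I(X;B^\ell)-I(X;C^\ell)\ge I(X;B^\ell)-I(X;C^\ell F^\ell)=\ell I_c(\rho).\tag{10}$$

Apply Lemma 2 to $\mathcal N^{\otimes\ell}$ with this ensemble. Its codewords are tensor products of $K$-sequential states, so they are $K$-sequential. Bob decodes the index $l$, so it can be divided between $M_1$ and $M_d$ in any proportion.

By (10) and the closedness of $\mathcal R_K$, we get $\Gamma_K(R_s)\le I(X;C^\ell)/\ell$ for all $R_s\le I_c(\rho)$. Letting $\ell\to\infty$ in (9) proves Theorem 1. ∎

## V. Converse

Take a sequence of codes with memory $K$ and vanishing $\varepsilon$, whose rates converge to $(R_0,R_1,R_s,R_d)$. In each code, fix a value of $M_0$ for which Bob's conditional error is at most $\varepsilon$. Put
$$L=(M_1,M_d),\qquad X=(M_s,L),\qquad\bar R=R_1+R_d,$$
and let $\tau$ denote the states induced by the code.

Secrecy and (2) give $I(M_s;C^n)=o(n)$. Using also $I(L;C^n|M_s)\le\log|L|$ and Fano's inequality, we obtain
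$$I(X;C^n)\le n\bar R+o(n),\qquad I(M_s;B^n)\ge nR_s-o(n).\tag{11}$$

For a fixed $k$, divide the channel uses into $\lfloor n/k\rfloor$ consecutive *windows* $J=\{j+1,\dots,j+k\}$ and a remainder. Given $X$, the state of $A_J$ has rank at most $K^2$.

### Proof of Theorem 2

The idea is that a capacity-achieving code looks like $\rho^{\otimes k}$ on most windows. Lemma 5 then forces each such window to reveal something about $X$. To add up these contributions, we also need each window to be nearly independent of Charlie's earlier outputs. Both facts come from the next lemma, which is proved in the appendix.

**Lemma 7.** Consider a regular degradable channel. For every state $\tau^{AY}$, the number
$$\delta=Q-S(B|Y)+S(C|Y)$$
is nonnegative. For every $\zeta>0$ there is a constant $c_\zeta$, independent of $Y$ and $\tau$, such that
$$\|\tau^{AY}-\rho\otimes\tau^Y\|_1\le\zeta+c_\zeta\delta .$$

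**Single channel uses.** Let $R_s=Q$. Degradability gives $I(L;B^n|M_s)\ge I(L;C^n|M_s)$. Since the codewords are pure,
$$S(B^n)-S(C^n)=I(X;B^n)-I(X;C^n)\ge I(M_s;B^n)-I(M_s;C^n)\ge nQ-o(n).$$
With $Y_i=C_1\cdots C_{i-1}B_{i+1}\cdots B_n$, the left side is the telescoping sum
$$\sum_i\big[S(B_i|Y_i)-S(C_i|Y_i)\big].$$
Put $\eta_i=\|\tau^{A_iY_i}-\rho\otimes\tau^{Y_i}\|_1$. Lemma 7 gives $\sum_i\eta_i\le n\zeta+o(n)$ for every $\zeta>0$. Thus
$$\sum_i\eta_i=o(n).\tag{12}$$
For later use, we note that (12), the chain rule and the Alicki–Fannes inequality imply
$$S(C^n)=nS(\omega^C)+o(n).\tag{13}$$

**Windows.** By (12), there is a sequence $\theta_n\to0$ such that all but $o(n)$ windows satisfy $\sum_{i\in J}\eta_i\le\theta_n$. Call these windows *good*.

For $i\in J$, the system $C^jB_{i+1}\cdots B_{j+k}$ is part of $Y_i$. We can therefore split off $B_{j+1},\dots,B_{j+k}$ one at a time. For a good window, the triangle inequality gives
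$$\big\|\tau^{C^jB_J}-\tau^{C^j}\otimes(\omega^B)^{\otimes k}\big\|_1\le\theta_n.\tag{14}$$
Applying $\mathcal D^{\otimes k}$ and the Alicki–Fannes inequality shows that $I(C^j;C_J)\to0$, uniformly over good windows.

We claim that also $\tau^{A_J}\to\rho^{\otimes k}$, uniformly over good windows. First, $\mathcal N_B$ is injective on operators supported on $\operatorname{supp}\rho$. Otherwise its kernel would contain a nonzero Hermitian $\Delta$ supported there. This $\Delta$ would be traceless and would also be annihilated by $\mathcal N_C$. Then $\rho+t\Delta$ would be a second maximizer for small $t$.

Now let $\tau'$ be any limit point of the states $\tau^{A_J}$ of good windows. Its single-site marginals equal $\rho$, so it is supported on $(\operatorname{supp}\rho)^{\otimes k}$. By (14), $\mathcal N_B^{\otimes k}(\tau')=\mathcal N_B^{\otimes k}(\rho^{\otimes k})$. Tensor powers of injective maps are injective, so $\tau'=\rho^{\otimes k}$. The claim follows by compactness.

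**Accumulating Charlie's information.** Fix a projector $\Pi$ on $k$ copies of $RC$. Apply Lemma 5 to $\mathcal N^{\otimes k}$ and the ensemble on a good window, with $r=K^2$ and the canonical purification of $\tau^{A_J}$. That purification depends continuously on the state. Writing $[y]_+=\max\{y,0\}$, we get
$$I(X;C_J|C^j)\ge I(X;C_J)-I(C^j;C_J)\ge\Big[\sqrt{\alpha(\Pi)}-K\sqrt{\beta(\Pi)}\Big]_+^2-o(1).$$
The other windows and the remainder contribute nonnegative terms to the chain rule for $I(X;C^n)$. Summing and using (11) yields
$$\Gamma_K(Q)\ge\frac1k\Big[\sqrt{\alpha(\Pi)}-K\sqrt{\beta(\Pi)}\Big]_+^2\qquad\text{for every $k$ and $\Pi$.}\tag{15}$$

Choose $\Pi$ from Lemma 6(b) with $t=\log(4K^2)$. Then $K\sqrt\beta\le\sqrt\alpha/2$, so
$$\Gamma_K(Q)\ge\frac{\alpha(\Pi)}{4k}\ge\frac{(4K^2)^{-s^*}}{4c^2t^{b+1}}.$$
This is Theorem 2 after renaming the constants. ∎

### Proof of Theorem 3

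Apply an informationally complete measurement to each $C_i$, with outcome $O_i$. The resulting map $\mathcal M$ from $A$ to $O$ is injective, so it has a linear left inverse. Let $\kappa\ge1$ be the diamond norm of that inverse. Then
$$\|\Delta\|_1\le\kappa^k\|\mathcal M^{\otimes k}(\Delta)\|_1$$
for every operator $\Delta$ on $A^k$.

For a window $J$, let $\tau_{x,o}$ be the state of $A_J$ given $X=x$ and $O^j=o$. Let $\tau_o$ be its state given only $O^j=o$. Conditioning does not enlarge the support, so $\tau_{x,o}$ has rank at most $K^2$. By (1) and concavity of the square root,
$$\mathbb E\,\tfrac12\|\tau_{x,o}-\tau_o\|_1\le\kappa^k\sqrt{I(X;O_J|O^j)}.$$
Data processing and (2) now give
$$S(A_J|A^j)\le S(A_J|O^j)\le2\log K+1+k(\log d)\,\kappa^k\sqrt{I(X;O_J|O^j)}.$$

By (11), we have $S(A^n)\ge I(M_s;B^n)\ge nR_s-o(n)$ and $\sum_JI(X;O_J|O^j)\le n\bar R+o(n)$. Averaging over windows and letting $n\to\infty$ yields
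$$kR_s\le2\log K+1+k(\log d)\,\kappa^k\sqrt{k\bar R}.$$
The choice $k=\lceil(4\log K+2)/R_s\rceil$ gives
$$\bar R\ge\frac{R_s^2}{4k\,\kappa^{2k}\log^2d}.$$
Since $k=O(\log2K)$, this is at least $(2K)^{-c}$ for a suitable $c$. ∎

**Remark 1.** Neither proof uses the uniformity of $L$. Both hold with $\log|L|$ replaced by $S(L|M_s)$. They therefore also cover modulators that measure their memory, provided that the outcomes are counted in $L$ and each record of outcomes leaves a $K$-sequential state.

## VI. Asymptotic Analysis

We now let the memory grow and compare the bounds.

**Theorem 4.** For a regular degradable channel with $\lambda(1)\ge1$, or equivalently $s^*\le1$, there are $b,c,c'>0$ such that, for all large $K$,
$$c\,K^{-2s^*}(\log K)^{-b}\le\Gamma_K(Q)\le c'K^{-2s^*}\log K .$$
In particular,
$$\lim_{K\to\infty}\frac{-\log\Gamma_K(Q)}{\log K}=2s^*.$$

*Proof.* The lower bound is Theorem 2. For the upper bound, use Theorem 1 with $s=s^*-1/\log K$. Then $K^{-2s}=4K^{-2s^*}$. Since $\Lambda'(s^*)>0$, the difference $1-\lambda(s)$ is at least a constant times $1/\log K$. ∎

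For erasure channels there is also a closed form, accurate to one bit in every dimension and for every memory of $q$ qudits.

**Corollary 1 (Erasure channel).** Suppose that Charlie receives the $d$-dimensional input with probability $p\in(0,\frac12)$ and Bob receives it otherwise. The other receiver gets an erasure flag. This channel is regular degradable, with
$$Q=(1-2p)\log d,\qquad s^*=\log_d\frac{1-p}p.$$
Theorem 4 therefore applies when $p\ge1/(d+1)$. Moreover, for every $p\in(0,\frac12)$ and every integer $q\ge0$,
$$\mu_q\log d\le\Gamma_{d^q}(Q)\le\mu_q\log d+1,\qquad\mu_q=\frac{1-2p}{\big(\frac{1-p}p\big)^{2q+1}-1}.\tag{16}$$

*Proof.* Bob can simulate Charlie's output by erasing further. The coherent information is $(1-2p)S(\rho)$, whose unique maximizer is $\mathbb 1/d$. For this input, $\lambda(s)=pd^s+(1-p)d^{-s}$, which gives $s^*$.

Let $P$ be the random set of positions that Charlie receives. Put $w_i=1$ for $i\in P$ and $w_i=-1$ otherwise, and define
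$$\Phi_n=\max_{T\subseteq\{1,\dots,n\}}\Big(\sum_{i\in T}w_i-q\,\partial T\Big).$$

For the upper bound, condition on $P$ and use Lemma 3 with $s=1$. Each $\mathcal N_i$ is the identity or the trace, so $\lambda_i(1)=d^{w_i}$. The sum in (4) is at most $2^\ell d^{\Phi_\ell}$. The ensemble does not depend on $P$, so averaging gives
$$I(X;C^\ell)\le\ell+\mathbb E\Phi_\ell\log d.$$
Section IV turns this into $\Gamma_{d^q}(Q)\le1+\ell^{-1}\mathbb E\Phi_\ell\log d$.

For the lower bound, subadditivity over runs shows that every codeword has $S(A_T)\le q\,\partial T\log d$. Adding or removing a site changes the entropy by at most $\log d$. Also, $|P\triangle T|=|P|-\sum_{i\in T}w_i$. Hence every codeword has
$$S(A_P)\le(|P|-\Phi_n)\log d.$$
Averaging over $P$ and adding the entropy of the flags gives $S(C^n|X)\le nS(\omega^C)-\mathbb E\Phi_n\log d$. By (11) and (13), $n\bar R\ge\mathbb E\Phi_n\log d-o(n)$.

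It remains to show that $\mathbb E\Phi_n/n\to\mu_q$. Charging $2q$ per run instead of $q\,\partial T$ changes $\Phi_n$ by at most $2q$. Let $u_i$ be the maximum with this charge on the first $i$ sites. Let $v_i$ be the maximum when site $i+1$ is forced into $T$ but $w_{i+1}$ is not yet counted. Then $u_0=0$, $v_0=-2q$, and
$$u_i=\max\{u_{i-1},\,v_{i-1}+w_i\},\qquad v_i=\max\{u_{i-1}-2q,\,v_{i-1}+w_i\}.$$
The quantity $z_i=v_i-u_i+2q$ obeys
$$z_i=\min\{2q,\max\{0,z_{i-1}+w_i\}\}.$$
The value $u_i$ increases, by one, exactly when $z_{i-1}=2q$ and $w_i=1$.

The Markov chain $z_i$ has stationary law proportional to $r^z$ on $\{0,\dots,2q\}$, where $r=p/(1-p)$. Consequently,
$$\frac{\mathbb E\Phi_n}n\to p\,\frac{r^{2q}(1-r)}{1-r^{2q+1}}=\mu_q.$$
∎

**Corollary 2 (Qubit channels).** Every degradable channel with a qubit input, trivial $F$ and $Q>0$ is regular degradable. For the amplitude damping channel with damping probability $\gamma\in(0,\frac12)$, let $u$ maximize $h((1-\gamma)u)-h(\gamma u)$, where $h$ is the binary entropy. Then $s^*$ is the positive solution of
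$$\Big[(1-u)(1-\gamma u)^{-\frac s{1+s}}+(\gamma u)^{\frac1{1+s}}\Big]^{1+s}+\frac{((1-\gamma)u)^{1+s}}{(1-\gamma u)^s}=1.\tag{17}$$
Theorem 2 applies for all these $\gamma$, and Theorem 4 applies when $\gamma\ge1-1/\sqrt2$.

*Proof.* The coherent information of a degradable channel is concave. Two maximizers would make it equal to $Q$ on a segment of the Bloch ball. It is real analytic on the open chord containing that segment, where the output supports are constant. It would therefore equal $Q$ on the whole chord. But the endpoints are pure and have $I_c=0$, a contradiction.

The amplitude damping channel is degradable, has $Q>0$, and has optimal input $\operatorname{diag}(1-u,u)$ [24]. For this input, $\omega^C=\operatorname{diag}(1-\gamma u,\gamma u)$ and
$$\omega^{RC}=|v\rangle\langle v|+(1-\gamma)u\,|10\rangle\langle10|,\qquad|v\rangle=\sqrt{1-u}\,|00\rangle+\sqrt{\gamma u}\,|11\rangle .$$
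Thus $\lambda(s)$ is the left side of (17). The bracket tends to a number larger than one as $s\to\infty$, so $s^*<\infty$. Direct calculation gives
$$\lambda(1)-1=\frac{2(1-u)}{1-\gamma u}\Big[\sqrt{\gamma u(1-\gamma u)}-(1-\gamma)u\Big].$$
This is nonnegative if and only if $u(\gamma^2+(1-\gamma)^2)\le\gamma$. For $\gamma\ge1-1/\sqrt2$, it therefore suffices to show that $u\le\frac12$.

Put $g(t)=t\ln\frac{2-t}t$ and $f(\gamma)=g(\gamma)-g(1-\gamma)$. The concave objective has derivative $-f(\gamma)/\ln2$ at $u=\frac12$. We have $f(0)=f(\frac12)=0$, together with
$$g''(t)=-\frac4{t(2-t)^2},\qquad(1-\gamma)(1+\gamma)^2-\gamma(2-\gamma)^2=(1-\gamma)^3-\gamma^3\ge0.$$
Hence $f$ is concave and nonnegative on $[0,\frac12]$, and $u\le\frac12$. ∎

We next compare sequential modulators with the block modulators that appear in a regularized formula. Let $\Gamma^{(\ell)}(Q)$ be the randomness cost when codewords are products of arbitrary pure states on consecutive blocks of $\ell$ inputs.

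**Corollary 3 (Block modulators).** Under the assumptions of Theorem 4,
$$\lim_{\ell\to\infty}\frac1\ell\log\Gamma^{(\ell)}(Q)=\min_{0\le s\le1}\Lambda(s).$$

*Proof.* Apply Lemma 3 to a single use of $\mathcal N_C^{\otimes\ell}$ with input $\rho^{\otimes\ell}$, and code as in Section IV. This gives $\ell\,\Gamma^{(\ell)}(Q)\le s^{-1}\log(1+\lambda(s)^\ell)$ for $0<s\le1$.

For the converse, take the blocks as the windows of Section V. Their states given $X$ have rank one, so (15) holds with $k=\ell$ and $K$ replaced by $1$. Let $s_0\in(0,s^*)$ be the largest minimizer of $\Lambda$. For $s>s_0$ we have $\Lambda'(s)>0$, so Lemma 6(a) has $t_\ell\ge2$ for large $\ell$. It gives
$$\Gamma^{(\ell)}(Q)\ge2^{\ell(\Lambda(s)-s\Lambda'(s))-o(\ell)}.$$
Now let $s\downarrow s_0$. ∎

Up to sign and a factor of two from the error criterion, this is the state-merging exponent of [14] at zero entanglement rate.

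Sequential modulators use their memory much better than block modulators do. Take the qubit erasure channel with $p=\frac13$. A memory of $q$ qubits can prepare arbitrary states on blocks of at most $2q+1$ qubits, and these blocks give the cost $(8/9)^{q+o(q)}$. The optimal cost with the same memory is $(1/4)^{q+o(q)}$.

**Corollary 4 (General channels).** Let $R_s>0$ be below the quantum capacity of $\mathcal N_B$. There is $c_1>0$ such that $\Gamma_K(R_s)\le K^{-c_1}$ for all large $K$. If $\mathcal N_C$ is injective, there is also $c_2<\infty$ such that $\Gamma_K(R_s)\ge K^{-c_2}$ for all large $K$.

*Proof.* Choose $j$ and an input for $\mathcal N^{\otimes j}$ with coherent information above $jR_s$. Apply Theorem 1 to $\mathcal N^{\otimes j}$ with memory $\lfloor K/d^j\rfloor$. Moving a cut by one site multiplies the Schmidt rank by at most $d$, so the codewords are $K$-sequential. The lower bound is Theorem 3. ∎

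**Remark 2.** Some hypothesis is needed in each converse. For a qubit dephasing channel with $Q>0$, the inputs $|+\rangle$ and $|-\rangle$ achieve capacity and give the environment the same state. Thus $\Gamma_1(Q)=0$.

Nor can the restriction on $s^*$ in Theorem 4 simply be removed. Let $\mathcal N_C(\rho)=\eta\rho+(1-\eta)\mathbb 1/2$ on a qubit, with $0<\eta\le\frac13$, and give Bob the complementary output. Since $\mathcal N_C$ is entanglement breaking, this channel is degradable and $\omega^{RC}$ is separable. Also $I_c(\mathbb 1/2)>0$. The channel is therefore regular degradable with $s^*=\infty$. Yet $\mathcal N_C$ is injective, so Theorem 3 gives a power-law lower bound.

## VII. Conclusion

We have treated the quantum memory of the modulator as a resource alongside the private and dummy messages. Below the quantum capacity, the randomness rate can be made exponentially small in the number of memory qubits. If the third party's channel is injective, no finite memory makes it zero at a positive confidential rate. For regular degradable channels with $s^*\le1$, the exponent at capacity is fixed by the order at which a conditional Rényi entropy changes sign. The exponent for $s^*>1$, the exponent below capacity and the exact logarithmic prefactor remain open.

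## Appendix: Proof of Lemmas

Lemma 4 uses the following trace inequality, a power-function counterpart of the logarithmic inequality in [13]. We include a proof and make no claim of priority for it.

**Lemma 8.** For $Z,H\ge0$ and $0<s\le1$,
$$\operatorname{Tr}Z(Z+H)^s\le\operatorname{Tr}Z^{1+s}+\operatorname{Tr}ZH^s.$$

*Proof.* The case $s=1$ is an equality. For $s<1$, let $f(t)=t/(1+t)$. Then
$$t^s=\frac{\sin\pi s}\pi\int_0^\infty f(t/u)\,u^{s-1}\,du.$$
After rescaling $Z$ and $H$, it suffices to prove that $\operatorname{Tr}Z[f(Z+H)-f(H)]\le\operatorname{Tr}Zf(Z)$.

Put $N=Z^{1/2}(\mathbb 1+H)^{-1}Z^{1/2}$, so that $0\le N\le Z$. The Woodbury identity gives
$$Z^{1/2}(\mathbb 1+H+Z)^{-1}Z^{1/2}=N(\mathbb 1+N)^{-1}.$$
Hence
$$\operatorname{Tr}Z[f(Z+H)-f(H)]=\operatorname{Tr}\big[N-N(\mathbb 1+N)^{-1}\big]=\operatorname{Tr}Nf(N)\le\operatorname{Tr}Zf(Z),$$
because $t\mapsto tf(t)$ is increasing. ∎

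*Proof of Lemma 4.* Independent uniform fourth roots of unity satisfy
$$\mathbb E[\bar\xi_u\xi_v\bar\xi_w\xi_z]=\delta_{uv}\delta_{wz}+\delta_{uz}\delta_{vw}-\delta_{uv}\delta_{vw}\delta_{wz}.$$
Write $Z=\sum_{ij}|i\rangle\langle j|\otimes Z_{ij}$ and $Z_\circ=\sum_i|i\rangle\langle i|\otimes Z_{ii}\ge0$. Put $Z'=GZG^\dagger$ and $\bar Z'=\operatorname{Tr}_WZ'$. Expanding entrywise gives
$$\mathbb E\,G^\dagger Z'G=Z+K^{-1}(\mathbb 1\otimes\bar Z-Z_\circ),$$
$$\mathbb E\,G^\dagger(\mathbb 1\otimes\bar Z')G=\mathbb 1\otimes\bar Z+K^{-1}(Z-Z_\circ).$$

Since $\mathbb E\,G^\dagger G=\mathbb 1$, we may use (3). We then drop $Z_\circ$ by operator monotonicity of $t^s$:
$$\mathbb E\operatorname{Tr}Z'^{\,1+s}=\operatorname{Tr}\big[Z\,\mathbb E\,G^\dagger Z'^{\,s}G\big]\le\operatorname{Tr}Z\,(Z+K^{-1}\mathbb 1\otimes\bar Z)^s,$$
$$\mathbb E\operatorname{Tr}\bar Z'^{\,1+s}=\operatorname{Tr}\big[Z\,\mathbb E\,G^\dagger(\mathbb 1\otimes\bar Z')^sG\big]\le\operatorname{Tr}Z\,(K^{-1}Z+\mathbb 1\otimes\bar Z)^s.$$
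Apply Lemma 8 to $Z$ in the first line and to $Z/K$ in the second. As $\operatorname{Tr}Z(\mathbb 1\otimes\bar Z^s)=\operatorname{Tr}\bar Z^{1+s}$, this gives (5) and (6). ∎

*Proof of Lemma 5.* Let $E=BF$, enlarged if necessary so that $\dim E\ge\dim C$. Purify each input with a system $R'$ of dimension $r$, and let $|\phi_x\rangle^{R'EC}$ be the output. By Uhlmann's theorem, $\omega^C$ has a purification $|\phi'_x\rangle^{R'EC}$ such that $f_x=\langle\phi_x|\phi_x'\rangle$ equals $\|\sqrt{\phi_x^C}\sqrt{\omega^C}\|_1$. Define
$$|\Psi\rangle=\sum_x\sqrt{p(x)}\,|x\rangle|\phi_x\rangle,\qquad|\Psi'\rangle=\sum_x\sqrt{p(x)}\,|x\rangle|\phi'_x\rangle .$$
By (1),
$$\big\||\Psi\rangle-|\Psi'\rangle\big\|^2=\sum_xp(x)\,2(1-f_x)\le-\sum_xp(x)\log f_x^2\le I(X;C).$$

The vector $(\omega^C)^{-1/2}|\phi'_x\rangle$ has a projector as its marginal on $C$, and hence also on $R'E$. Its marginal on $E$ is therefore at most $r\mathbb 1$. Averaging over $x$ gives the same bound for the $E$-marginal of $(\omega^C)^{-1/2}|\Psi'\rangle$. Complementary marginals of a vector have the same nonzero spectrum, so
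$$\Psi'^{XR'C}\le r\,\mathbb 1^{XR'}\otimes\omega^C.$$

Pad $X$ with unused letters if necessary. There is then an isometry $U:R\to XR'$ with $U|\omega\rangle=|\Psi\rangle$. For the projector $\Pi'=U\Pi U^\dagger$,
$$\sqrt{\alpha(\Pi)}=\|\Pi'|\Psi\rangle\|\le\|\Pi'|\Psi'\rangle\|+\sqrt{I(X;C)}\le\sqrt{r\beta(\Pi)}+\sqrt{I(X;C)}.$$
∎

*Proof of Lemma 6.* (a) Restrict $C$ to the support of $\omega^C$. Let $\mathcal P$ be the pinching onto the eigenspaces of $(\mathbb 1\otimes\omega^C)^{\otimes k}$, of which there are $N_k\le(k+1)^{\dim C}$. Choose a common eigenbasis $\{e_z\}$ of $\mathcal P((\omega^{RC})^{\otimes k})$ and $(\mathbb 1\otimes\omega^C)^{\otimes k}$, with eigenvalues $P(z)$ and $P'(z)$. The projector onto $e_z$ has $\alpha=P(z)$ and $\beta=P'(z)$.

Let $\Xi=\log(P(z)/P'(z))$, with $z$ drawn from $P$. For every $s\ge0$, we have $\mathbb E2^{s\Xi}=\operatorname{Tr}\mathcal P(\Omega_s^{\otimes k})^{1+s}$. Pinching contracts Schatten norms, and $\Omega_s^{\otimes k}\le N_k\mathcal P(\Omega_s^{\otimes k})$. Therefore
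$$N_k^{-1-s}\lambda(s)^k\le\mathbb E2^{s\Xi}\le\lambda(s)^k.\tag{18}$$

Fix $s>0$ and put $m=\Lambda'(s)$. The measure
$$\nu(\cdot)=\lambda(s)^{-k}\,\mathbb E\big[2^{s\Xi}\mathbf 1\{\Xi\in\cdot\}\big]$$
has total mass at least $N_k^{-1-s}$. Take $u=k^{-1/2}$. Markov's inequality and (18) give
$$\nu\{\pm(\Xi-km)>k^{2/3}\}\le2^{-uk^{2/3}+k[\Lambda(s\pm u)-\Lambda(s)\mp um]}=2^{-k^{1/6}+O(1)}.$$
For large $k$, some interval $[t_k,t_k+1)$ with $|t_k-km|\le k^{2/3}$ therefore has $\nu$-mass at least $2^sk^{-a}$, for a suitable constant $a$.

Let $\Pi_k$ project onto the $e_z$ with $P(z)\ge2^{t_k}P'(z)$. Then $\alpha(\Pi_k)\ge2^{t_k}\beta(\Pi_k)$, and
$$\alpha(\Pi_k)\ge\lambda(s)^k2^{-s(t_k+1)}\,\nu([t_k,t_k+1))\ge k^{-a}\lambda(s)^k2^{-st_k}.$$

(b) Use part (a) at $s=s^*$, where $\lambda=1$ and $m>0$. Call $t_k$ the *level* of $\Pi_k$. For $k=\lfloor(t-t^{0.7})/m\rfloor$, we have $t-t_k=t^{0.7}+O(t^{2/3})$. There is thus a threshold $t_\circ\ge16$ such that, for $t\ge t_\circ$, part (a) applies to this $k$ and
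$$1\le t-t_k\le t^{3/4},\qquad k\le t/m\le t^2 .$$

Starting from $t$, select this $\Pi_k$ and replace $t$ by $t-t_k$. Repeat until the remainder is below $t_\circ$. Finish with one fixed projector from part (a) whose level is at least $t_\circ$. Let $\Pi$ be the tensor product of the selected projectors.

Both $\alpha$ and $\beta$ are multiplicative, and the levels sum to at least $t$. Hence $\alpha(\Pi)\ge2^t\beta(\Pi)$. The remainder at least halves at each step, so the total number of copies is $O(t)$.

Apart from the final fixed projector, the levels sum to at most $t$, and the product of the lengths $k$ is at most
$$t^{2\sum_{j\ge0}(3/4)^j}=t^8.$$
Thus $\alpha(\Pi)$ is at least a constant times $t^{-8a}2^{-s^*t}$. ∎

*Proof of Lemma 7.* Dilate $\mathcal D$ to an isometry from $B$ to $C'C''$, where $C'$ is its output. Then
$$S(B|Y)-S(C|Y)=S(C''|C'Y).$$
Measure $Y$, obtaining outcome $y$ with probability $q_y$ and leaving the input in the state $\tau_y$. By data processing,
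$$S(C''|C'Y)\le\sum_yq_yI_c(\tau_y)\le Q.$$
Hence $\delta\ge\sum_yq_y(Q-I_c(\tau_y))\ge0$.

Fix $\zeta'>0$. By compactness and uniqueness of the maximizer, there is $c'$ such that every input $\tau'$ satisfies
$$\|\tau'-\rho\|_1\le\zeta'+c'(Q-I_c(\tau')).$$
Every measurement on $Y$ therefore has $\sum_yq_y\|\tau_y-\rho\|_1\le\zeta'+c'\delta$.

Expand
$$\tau^{AY}-\rho\otimes\tau^Y=\sum_{i=1}^{d^2}H_i\otimes\Delta_i$$
in a Hermitian, Hilbert–Schmidt orthonormal basis $\{H_i\}$ of operators on $A$. Then $\|H_i\|_\infty\le1$ and $\|H_i\|_1\le\sqrt d$. For each $i$, measure $Y$ with the projectors onto the nonnegative and negative eigenspaces of $\Delta_i$. This gives
$$\|\Delta_i\|_1=\sum_\pm\pm\,q_\pm\operatorname{Tr}H_i(\tau_\pm-\rho)\le\zeta'+c'\delta.$$
Consequently, $\|\tau^{AY}-\rho\otimes\tau^Y\|_1\le d^{5/2}(\zeta'+c'\delta)$. Take $\zeta'=\zeta d^{-5/2}$. ∎
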